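\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, text={6.2in,9.2in}, centering]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Advantage of the Fewer via Induction\\
{\Large (and without Stochastic Approximation)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search engine that ranks by popularity can reward a message for being rare. In the model of Germano and Sobbrio, with a uniform initial ranking, the total traffic to the websites carrying a given signal is weakly decreasing in their number, as long as both signals are present and the majority signal does not change. The original proof of this \textit{advantage of the fewer} approximates the ranking by a differential equation and differentiates its stable rest points. We replace it with a single induction on the ranks of two websites. The induction uses no calculus and no outside result. It applies to the exact process, signal sequence by signal sequence, for any number of individuals, any persistence of the ranking and any nonnegative attention bias.

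\medskip
\noindent\textbf{Keywords}: Advantage of the Fewer, Popularity Ranking, Search Engines, Coupling, Stochastic Dominance.
\end{abstract}

\section{Introduction}

When a search engine ranks by popularity, each click changes what later users see. Germano and Sobbrio (2018), henceforth GS, discovered a surprising consequence of this feedback. In their model each website carries one of two signals, and a group of websites with the same signal can collect more traffic in total by having fewer members. They call this the \textit{advantage of the fewer} ($AOF$) and propose it as one reason why misinformation spreads. Their central result, Proposition~1, establishes $AOF$ for a uniform initial ranking, many individuals and a highly persistent ranking, provided both signals remain present and the majority signal stays the same.\footnote{Our references to statements and proofs in GS are to the 2018 arXiv version. The paper was later published as Germano and Sobbrio (2020), whose appendix we have not compared with that version.}

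Their proof has several layers. It uses stochastic approximation to replace the random ranking by its mean dynamics and by a differential equation, assuming that ranks stay away from zero. It derives one fixed-point equation for minorities and another for majorities. It then differentiates both implicitly with respect to the number of websites. Since there may be several solutions, it finally appeals to stability to select the relevant ones and to sign the derivatives.

This paper shows that all of these layers can be dropped after a change of variable. GS follow the \textit{total} rank of the group. That variable is awkward for a direct comparison, because the smaller group starts behind and has to overtake. We follow instead the rank of \textit{one} website inside the group and of \textit{one} website outside it. These start at the same value whatever the size of the group. When the group is smaller, the first rank is weakly higher at every date and the second is weakly lower. The two inequalities carry over from one individual to the next, and they imply $AOF$.

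We obtain three things, all under a uniform initial ranking. First, the result of GS holds without any requirement that the number of individuals or the persistence be large (Proposition~\ref{prop:aof}). Its complete proof is Appendix~\ref{app:main}. Second, the slack in the induction gives a lower bound on the advantage, and conditions under which it remains strict in the long run. Third, the argument extends to a varying total number of websites and, in the benchmark case of attention proportional to rank, to rankings that record realized clicks. The proof of Proposition~\ref{prop:aof} uses none of these additions.

Two limits of scope should be noted. We do not revisit the results of GS on ex ante efficiency or personalization. Nor do we prove that the random ranking converges, which $AOF$ does not require.

\bigskip
\noindent\textbf{Related Literature.}

The model, the result and the economic mechanism are due to GS, as is the observation that websites with the same signal can be treated symmetrically. Our induction is a rigorous form of the verbal explanation in their Section~3. Their formal proof rests on Norman (1972) and Izquierdo and Izquierdo (2013), and it is the only earlier proof for this model that we know of.

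The closest later work concerns ordinal rankings. Germano et al.\ (2019) show that a sufficiently small class of items eventually attracts more clicks than a sufficiently large one, when few users are committed to a class. They do so by identifying the limit ranking. Analytis et al.\ (2019) give general conditions for ordinal rankings to converge. The ranking studied here is cardinal, and our results do not cover those models.

Finally, the technique of driving two processes with the same randomness and ordering them by induction is classical (Kamae et al., 1977; Lindvall, 1992). Jiang et al.\ (2016, Theorems~1 and~2) apply it to nonlinear P\'olya urns, whose choice probabilities have the same algebraic form as ours. What we add is the pair of variables that makes the technique work for $AOF$.

\bigskip
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:aof} states the main result. Section~\ref{sec:long} treats strictness and limits, Section~\ref{sec:rob} gives the two extensions, and Section~\ref{sec:end} closes. Proofs are in the Appendix.

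\section{The Model}\label{sec:model}

We use the model of GS in the general form covered by their proof, which allows for an attention bias parameter and for persistence that varies over time.

\subsection{Information Structure}

The state of the world is $\omega\in\{0,1\}$. Websites $m=1,\dots,M$, with $M$ odd, carry fixed signals $y_m\in\{0,1\}$, and $y_K$ denotes the signal that most of them carry. Individuals $n=1,2,\dots$ search in turn. Individual $n$ has two binary signals: $x_n$ equals $\omega$ with probability $p\in(\frac12,1)$, and $z_n$ equals $y_K$ with probability $\mu\in(\frac12,1]$. Given the state and the websites' signals, all the $x_n$ and $z_n$ are independent.\footnote{We always condition on the state and on the websites' signals, so their distribution plays no role.}

\subsection{Individuals}

Let $[m]$ be the number of websites with signal $y_m$, and let $\gamma\in[0,1]$ measure the taste for like-minded news. The \textit{ranking-free value} of website $m$ to individual $n$ is
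\begin{equation}\label{eq:value}
v^*_{n,m}=\frac{\gamma\,\one\{y_m=x_n\}+(1-\gamma)\,\one\{y_m=z_n\}}{[m]} .
\end{equation}
She faces a \textit{ranking} $r_n$, which is a probability vector with positive entries, and clicks on $m$ with probability
\begin{equation}\label{eq:click}
\rho_{n,m}=\frac{(r_{n,m})^{\alpha}\,v^*_{n,m}}{\sum_{m'}(r_{n,m'})^{\alpha}\,v^*_{n,m'}} .
\end{equation}
Here $\alpha\ge0$ is the \textit{attention bias}. The benchmark case in GS is $\alpha=1$.

\subsection{Search Engine and Ranking Algorithm}

The initial ranking is \textit{uniform} if $r_{1,m}=1/M$ for all $m$. After each search it is updated by
\begin{equation}\label{eq:rank}
r_{n+1,m}=\nu_n r_{n,m}+(1-\nu_n)\rho_{n,m},\qquad \nu_n=\frac{\kappa_n}{\kappa_n+1},
\end{equation}
where the \textit{persistence} parameters $\kappa_n\ge1$ are given and may be constant.

\subsection{Search Environments}

A \textit{search environment} $\mathcal E$ fixes $M,p,\mu,\gamma,\alpha$ and $(\kappa_n)$. A \textit{realization} of $\mathcal E$ also fixes $\omega$ and $(y_m)$, so that only the individuals' signals remain random. Its \textit{mean dynamics} $(\widehat r_n,\widehat\rho_n)$ is the deterministic sequence that starts at $r_1$ and obeys (\ref{eq:rank}), where $\widehat\rho_n$ is the expectation of (\ref{eq:click}) over $(x_n,z_n)$ at the ranking $\widehat r_n$.

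Fix a signal $s\in\{0,1\}$, correct or not. Let $J=\{m:y_m=s\}$ and $j=\#J$. A subscript $J$ denotes a sum over $J$, so that $\rho_{n,J}$ is the total clicking probability on signal $s$. Primes denote the same objects in a second realization.

\begin{dfn}
Two realizations of $\mathcal E$ are \emph{comparable} if they have the same state $\omega$ and the same majority signal $y_K$. The second condition says that $j$ and $j'$ lie on the same side of $M/2$.
\end{dfn}

As in GS, ``increasing'' and ``decreasing'' are meant weakly.

\section{Popularity Ranking and the Advantage of the Fewer}\label{sec:aof}

Our main result compares two group sizes at an arbitrary date.

\begin{prop}\label{prop:aof}
Let $\mathcal E$ have a uniform initial ranking, and take two realizations with $1\le j<j'\le M-1$. Then, for every $N\ge1$:
\begin{enumerate}
\item If the individuals receive the same signals in both realizations, then $\rho_{N,J}\ge\rho'_{N,J'}$.
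\item If the realizations are comparable, then $\rho_{N,J}$ first-order stochastically dominates $\rho'_{N,J'}$, so that $\E[\rho_{N,J}]\ge\E[\rho'_{N,J'}]$. Their mean dynamics also satisfy $\widehat\rho_{N,J}\ge\widehat\rho^{\,\prime}_{N,J'}$.
\end{enumerate}
\end{prop}

The reason is as follows. Suppose that, so far, the smaller group has members that are ranked higher and rivals that are ranked lower. The next individual then gives it more traffic. That traffic is split among fewer members, so each member stays higher. The remaining traffic is smaller and is split among more rivals, so each rival stays lower. The next individual therefore meets the same situation.

Two remarks relate this to the original statement and proof.

\begin{enumerate}
\item Proposition~\ref{prop:aof} contains Proposition~1 of GS, together with its extension to all $\alpha\ge0$ in their Section~6.1. For $j'=j+1$ and a fixed state, our conditions in part~2 reduce to theirs, namely $j\ne0,\frac{M-1}{2},M-1$. The conclusion holds whether the clicking probability is read as realized, as expected, or along the mean dynamics. Since it holds for all $N$ and all $(\kappa_n)$, it also passes to any limit in which these grow, at whatever relative speed.

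\item The induction cannot be run on total ranks, which need not be ordered in the same way as traffic. Let $M=5$, $j=1$, $j'=2$, $\alpha=\kappa_1=1$ and $\gamma=\frac12$, and suppose $x_n\ne z_n$ for $n=1,2$. The smaller group then has the lower total rank, $r_{2,J}=0.35<0.45=r'_{2,J'}$, but the higher traffic, $\rho_{2,J}=\frac{28}{41}>\frac{27}{49}=\rho'_{2,J'}$.
\end{enumerate}

\section{Popularity Ranking in the Long Run}\label{sec:long}

GS state $AOF$ as a weak inequality, but their proof adds that the effect is strict at interior stable solutions. This section obtains strictness from the induction as well.

\subsection{Size of the Advantage}

The relevant constant is
\[
c_N=1-\exp\Bigl(-\alpha\,\frac{j'-j}{M}\,(1-\nu_1\cdots\nu_{N-1})\Bigr).
\]
It is increasing in $N$, and it is positive when $\alpha>0$ and $N\ge2$.

\begin{prop}\label{prop:size}
In the setting of Proposition~\ref{prop:aof}, for every $N\ge1$:
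\begin{enumerate}
\item If the individuals receive the same signals in both realizations, then
\[
\rho_{N,J}-\rho'_{N,J'}\ \ge\ c_N\,\rho_{N,J}\,(1-\rho_{N,J}).
\]
\item If the realizations are comparable, $0<\gamma<1$ and $\mu<1$, then $\E[\rho_{N,J}]-\E[\rho'_{N,J'}]\ge C\,c_N$, where $C>0$ depends only on $M,p,\mu,\gamma,\alpha$.
\end{enumerate}
\end{prop}

Suppose $\alpha>0$ and $0<\gamma<1$. By part~1, the advantage is strict for every individual after the first whose two signals disagree. Under the further conditions of part~2, the expected advantage stays bounded away from zero as $N\to\infty$.

\subsection{Limit Traffic}

GS compute limit traffic from the mean dynamics. The next result shows that this limit exists and says when it falls strictly with the size of the group.

\begin{prop}\label{prop:limit}
In the setting of Proposition~\ref{prop:aof}, let the realizations be comparable and let $\sum_n(1-\nu_n)=\infty$, as holds when $\kappa_n=O(n)$. Then the limits $\mathcal P=\lim_N\widehat\rho_{N,J}$ and $\mathcal P'=\lim_N\widehat\rho^{\,\prime}_{N,J'}$ exist, and $\mathcal P\ge\mathcal P'$. If $\alpha>0$ and $0<\gamma<1$, the inequality is strict unless $\mathcal P=\mathcal P'\in\{0,1\}$, which requires $\mu=1$.
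\end{prop}

The exception does occur. For $\mu=\alpha=1$, GS find in the proof of their Proposition~3 that every correct majority of size at most $(1-\gamma)M/(1-\gamma p)$ has limit traffic $1$.

\section{Robustness}\label{sec:rob}

\subsection{Merging of Outlets}

Example~A4 of GS shows numerically that $AOF$ can survive when the total number of websites varies. With a uniform initial ranking, only the group's share of the websites matters.

\begin{cor}\label{cor:merge}
Fix $\alpha$, $\gamma$, $(\kappa_n)$, $N$ and the individuals' signals. Let the initial ranking be uniform and $1\le j\le M-1$, with $M$ odd or even. Then $\rho_{N,J}$ depends on $(j,M)$ only through $j/M$, and it is decreasing in $j/M$.
\end{cor}

Since $\frac{j-1}{M-1}<\frac jM$, merging two members of a group before the searches begin weakly raises its traffic, for given individual signals.

\subsection{Realized Clicks}

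Rule (\ref{eq:rank}) records clicking probabilities. In the benchmark case it may record clicks instead.

\begin{cor}\label{cor:clicks}
Let $\alpha=1$ and let the initial ranking be uniform. Suppose that individual $n$ clicks on one website drawn from $\rho_n$, and that the indicator of a click on $m$ replaces $\rho_{n,m}$ in (\ref{eq:rank}). Then, for comparable realizations with $1\le j<j'\le M-1$ and for every $N$, $\rho_{N,J}$ first-order stochastically dominates $\rho'_{N,J'}$.
\end{cor}

\section{Conclusions}\label{sec:end}

The advantage of the fewer was found as a long-run property of popularity rankings. From a uniform start it holds at every date, and it can be proved without knowing where the ranking goes. Beyond the equal treatment of websites with the same signal, the proof asks only that a group's traffic rise with the rank of its members and fall with the rank of its rivals.

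\bigskip
\noindent{\Large\textbf{References}}
\medskip

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{7pt}

Analytis, P. P., Gelastopoulos, A. and Stojic, H. (2019). Ranking-based rich-get-richer processes. \textit{arXiv:1910.01066}.

Germano, F., G\'omez, V. and Le Mens, G. (2019). The few-get-richer: a surprising consequence of popularity-based rankings. In \textit{Proceedings of the 2019 World Wide Web Conference}, ACM, pp.~2764--2770.

Germano, F. and Sobbrio, F. (2018). Opinion Dynamics via Search Engines (and other Algorithmic Gatekeepers). \textit{arXiv:1810.06973}.

Germano, F. and Sobbrio, F. (2020). Opinion dynamics via search engines (and other algorithmic gatekeepers). \textit{Journal of Public Economics}, article 104188.

Izquierdo, S. S. and Izquierdo, L. R. (2013). Stochastic Approximation to Understand Simple Simulation Models. \textit{Journal of Statistical Physics}, 151, 254--276.

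Jiang, B., Figueiredo, D. R., Ribeiro, B. and Towsley, D. (2016). On the Duration and Intensity of Competitions in Nonlinear P\'olya Urn Processes with Fitness. \textit{arXiv:1604.02097}.

Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic Inequalities on Partially Ordered Spaces. \textit{Annals of Probability}, 5 (6), 899--912.

Lindvall, T. (1992). \textit{Lectures on the Coupling Method}. New York: Wiley.

Norman, M. F. (1972). \textit{Markov Processes and Learning Models}. Academic Press.

\endgroup

\newpage
\appendix
\numberwithin{equation}{section}
\noindent{\Large\textbf{APPENDIX}}

\section{Proof of the Advantage of the Fewer}\label{app:main}

\noindent\textbf{Proof of Proposition~\ref{prop:aof}.}
Let $a_n=\gamma\one\{x_n=s\}+(1-\gamma)\one\{z_n=s\}$. By (\ref{eq:value}), $v^*_{n,m}$ equals $a_n/j$ on $J$ and $(1-a_n)/(M-j)$ off $J$. Websites with the same signal start with the same rank and are treated alike by (\ref{eq:click}) and (\ref{eq:rank}). So at date $n$ all websites in $J$ have a common rank $u_n>0$, and all others have a common rank $w_n>0$. With $T_n=\rho_{n,J}$, the model reads
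\begin{gather}
T_n=f_{a_n}(u_n,w_n),\qquad\text{where}\quad f_a(u,w)=\frac{a\,u^\alpha}{a\,u^\alpha+(1-a)\,w^\alpha},\label{eq:T}\\
u_{n+1}=\nu_nu_n+(1-\nu_n)\frac{T_n}{j},\qquad
w_{n+1}=\nu_nw_n+(1-\nu_n)\frac{1-T_n}{M-j}.\label{eq:uw}
\end{gather}
Each $f_a$ takes values in $[0,1]$, is increasing in $u$ and is decreasing in $w$.

Give both realizations the same individual signals, and hence the same $a_n$. We claim that
\begin{equation}\label{eq:order}
u_n\ge u'_n\quad\text{and}\quad w_n\le w'_n\qquad\text{for all }n .
\end{equation}
At $n=1$ all four numbers equal $1/M$. If the claim holds at $n$, then $T_n\ge T'_n$ by (\ref{eq:T}). Since $j<j'$,
\[
\frac{T_n}{j}\ge\frac{T'_n}{j'}\qquad\text{and}\qquad\frac{1-T_n}{M-j}\le\frac{1-T'_n}{M-j'},
\]
so the claim holds at $n+1$ by (\ref{eq:uw}). Thus $T_N\ge T'_N$ for every $N$, which is part~1.

The law of the individuals' signals depends only on $(\omega,y_K)$. Comparable realizations can therefore be run on a single draw of these signals, and part~1 gives stochastic dominance. Their mean dynamics obey (\ref{eq:T}) and (\ref{eq:uw}) with $f_{a_n}$ replaced by the common function $\E[f_{a_1}]$. This function has the three properties listed after (\ref{eq:uw}), so the same induction applies. \hfill$\Box$

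\section{Proofs of the Additional Results}

We keep the notation of Appendix~\ref{app:main}.

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:size}.}
Let $D_n=j(u_n-u'_n)+(M-j')(w'_n-w_n)$. From (\ref{eq:uw}) and $T'_n\le T_n$,
\[
D_{n+1}\ \ge\ \nu_nD_n+(1-\nu_n)\Bigl(T_n\frac{j'-j}{j'}+(1-T_n)\frac{j'-j}{M-j}\Bigr)\ \ge\ \nu_nD_n+(1-\nu_n)\frac{j'-j}{M}.
\]
As $D_1=0$, this gives $D_n\ge\frac{j'-j}{M}(1-\nu_1\cdots\nu_{n-1})$. Ranks sum to one, so $u_n\le1/j$ and $w'_n\le1/(M-j')$. Together with (\ref{eq:order}) and $1-t\le e^{-t}$, these bounds yield
\[
\Bigl(\frac{u'_nw_n}{u_nw'_n}\Bigr)^{\alpha}
=\Bigl(1-\frac{u_n-u'_n}{u_n}\Bigr)^{\alpha}\Bigl(1-\frac{w'_n-w_n}{w'_n}\Bigr)^{\alpha}
\le e^{-\alpha D_n}\le1-c_n .
\]
For any $a\in[0,1]$, write $f=f_a(u_n,w_n)$ and $f'=f_a(u'_n,w'_n)\le f$. The last display gives $f'(1-f)\le(1-c_n)f(1-f')$. Hence
\begin{equation}\label{eq:gap}
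f-f'=f(1-f')-f'(1-f)\ \ge\ c_nf(1-f)\ \ge\ c_n\,a(1-a)(u_nw_n)^\alpha ,
\end{equation}
where the last step holds because the denominator of $f$ is at most one. Taking $a=a_n$ proves part~1.

For part~2, note that $a_n$ is independent of $(u_n,w_n)$. Also $x_n\ne z_n$ with probability at least $1-p$, so $\E[a_n(1-a_n)]\ge b$, where $b=\gamma(1-\gamma)(1-p)>0$. By (\ref{eq:gap}),
\begin{equation}\label{eq:egap}
\E[T_n]-\E[T'_n]\ \ge\ c_n\,b\;\E[(u_nw_n)^\alpha].
\end{equation}
It remains to bound the last expectation. Let $R_n=ju_n$, $V_n=\E[R_n(1-R_n)]$ and $\delta=(1-p)(1-\mu)>0$. Since $R_{n+1}=\nu_nR_n+(1-\nu_n)T_n$,
\[
R_{n+1}(1-R_{n+1})\ \ge\ \nu_n^2R_n(1-R_n)+\nu_n(1-\nu_n)\bigl(R_n(1-T_n)+(1-R_n)T_n\bigr).
\]
The events $a_n=1$ and $a_n=0$ each have probability at least $\delta$, and they force $T_n=1$ and $T_n=0$ respectively. Given the past, both $T_n$ and $1-T_n$ therefore have mean at least $\delta$. As $\nu_n\ge\frac12$,
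\[
V_{n+1}\ \ge\ \nu_n^2V_n+\nu_n(1-\nu_n)\delta\ \ge\ \nu_n^2V_n+(1-\nu_n^2)\,\delta/3 .
\]
Since $V_1\ge M^{-2}$, we get $V_n\ge\eta$ for all $n$, where $\eta=\min\{M^{-2},\delta/3\}$. Finally, $R_n(1-R_n)/M^2\le u_nw_n\le1$, so Jensen's inequality gives
\[
\E[(u_nw_n)^\alpha]\ \ge\ \E[(u_nw_n)^{\alpha+1}]\ \ge\ (\eta/M^2)^{\alpha+1}.
\]
Part~2 follows with $C=b\,(\eta/M^2)^{\alpha+1}$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:limit}.}
Let $u_n,w_n,T_n$ and $R_n=ju_n$ now refer to the mean dynamics. Then $T_n=\theta(R_n)$ and $R_{n+1}=\nu_nR_n+(1-\nu_n)\theta(R_n)$, where
\[
\theta(R)=\E\Bigl[f_{a_1}\Bigl(\frac Rj,\frac{1-R}{M-j}\Bigr)\Bigr]
\]
is increasing on $(0,1)$. If $R_n\le\theta(R_n)$, then $R_n\le R_{n+1}\le\theta(R_n)\le\theta(R_{n+1})$. The same implication holds with all inequalities reversed. So $R_n$ and $T_n$ are monotone, and both converge. The series $\sum_n(1-\nu_n)(T_n-R_n)=\sum_n(R_{n+1}-R_n)$ converges while $\sum_n(1-\nu_n)$ diverges, so both limits equal $\mathcal P$.\footnote{The function $\theta$ extends continuously to $[0,1]$, so $\mathcal P=\theta(\mathcal P)$. Because $\theta$ is increasing, $R_n$ cannot jump over a fixed point. Thus $\mathcal P$ is the first fixed point met from $j/M$ in the direction of $\theta(j/M)-j/M$. It is therefore also the limit, from $j/M$, of the differential equation $\dot R=\theta(R)-R$ used by GS.} The same holds in the second realization, and Proposition~\ref{prop:aof} gives $\mathcal P\ge\mathcal P'$.

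Now let $\alpha>0$ and $0<\gamma<1$. The derivation of (\ref{eq:gap}) applies unchanged to the mean dynamics, which also satisfies (\ref{eq:uw}), (\ref{eq:order}) and $T'_n\le T_n$. Averaging (\ref{eq:gap}) over the law of $a_1$ and letting $n\to\infty$ gives
\[
\mathcal P-\mathcal P'\ \ge\ c_2\,b\,\Bigl(\frac{\mathcal P(1-\mathcal P)}{j(M-j)}\Bigr)^{\alpha}.
\]
So $\mathcal P=\mathcal P'$ forces $\mathcal P\in\{0,1\}$. This is impossible when $\mu<1$, since then $\delta\le\theta\le1-\delta$ with $\delta>0$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:merge}.}
The function $f_a$ depends only on $u/w$. By (\ref{eq:T}), (\ref{eq:uw}) and induction, multiplying $j$ and $M$ by a positive integer divides $u_n$ and $w_n$ by that integer and leaves $T_n$ unchanged. To compare $(j,M)$ with $(j',M')$, it therefore suffices to compare $(jM',MM')$ with $(j'M,MM')$. These coincide if the shares are equal. Otherwise they are ordered by part~1 of Proposition~\ref{prop:aof}, whose proof does not use the parity of $M$. \hfill$\Box$

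\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:clicks}.}
Let $u_n$ and $w_n$ be the \textit{average} ranks on and off $J$. Because $\alpha=1$, Equation~(\ref{eq:T}) still holds. Equation~(\ref{eq:uw}) holds with $T_n$ replaced by the indicator of a click in $J$. Generate that indicator as $\one\{U_n\le T_n\}$, where the $U_n$ are uniform on $(0,1)$, independent of each other and of the signals. Use the same $U_n$ and the same signals in both realizations. Then $T_n\ge T'_n$ implies the same order for the indicators, so the induction of Appendix~\ref{app:main} gives $T_N\ge T'_N$. \hfill$\Box$

\end{document}
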